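# Global Maximum Correntropy Selection of a Fixed Number of Features: Matching Time Bounds Under the Randomized ETH

Claude

*Autonomous unpublished manuscript*

***Abstract*— Maximum correntropy feature selection asks for $K$ of $d$ features, and a linear reconstruction from them, that maximize a sum of Gaussian kernels of $n$ sample residuals. The model is usually relaxed and solved locally. This paper studies the cost of solving it globally when $K$ is fixed. For all data and bandwidths, a randomized algorithm reaches any inverse-polynomial additive accuracy in time $d^K n^{O(K^2\log\log n)}$, times a polynomial in the input length. Under the randomized exponential time hypothesis (ETH), time $n^{\Omega(K^2\log\log n)}$ is necessary, even for additive error $\sqrt n$ and $d=O(K^2\log n)$. The constants in both exponents are independent of $K$. The second factor of $K$ is the price of precision, since relative accuracy $1/\mathrm{polylog}\,n$ needs only the exponent $O(K\log\log n)$. The results are asymptotic in $n$.**

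***Index Terms*— Feature selection, maximum correntropy criterion (MCC), global optimization, exponential time hypothesis.**

## I. Introduction

Unsupervised feature selection looks for a few coordinates from which high-dimensional data can be rebuilt. Under the squared error, a handful of corrupted samples can dictate the answer. Zhou *et al.* [1] replaced the squared error by correntropy [2], which bounds the contribution of every sample. They relaxed the resulting combinatorial model and analyzed convergence to critical points of the relaxation. This leaves open how hard it is to solve the model itself.

For fixed $K$, the at most $d^K$ feature sets can be enumerated. The obstacle is the reconstruction matrix. It has $Kd$ free entries, the objective is not concave in them, and a general-purpose global solver takes time exponential in $Kd$.

The contributions of this paper are the following.

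1) For fixed $K$, the model is solved to inverse-polynomial accuracy with the exponent $O(K^2\log\log n)$, with no assumption on the samples or the bandwidth (Theorem 1).
2) Under the randomized ETH, the exponent $\Omega(K^2\log\log n)$ is necessary for every fixed $K$ (Theorem 3). The two bounds match when $d$ and the input length are polynomial in $n$.
3) At relative accuracy $1/\mathrm{polylog}\,n$, a simple randomized half-quadratic method has the exponent $O(K\log\log n)$ (Theorem 2).

The two factors of $K$ have different sources. Near an optimum there are only $O(K\log n)$ nearly flat directions, whatever $d$ is. However, the weighted covariance of the selected features can have $K$ widely separated eigenvalues. A tiny oscillation at one of these scales can be amplified at the next, and the amplifications compose.

Section II reviews earlier work. Section III describes the model and its maximizers. Section IV gives the algorithms, Section V gives the lower bound, and Section VI concludes. Proofs are in the appendices, and Table I lists the notation.

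**TABLE I. Notation**

| Notation | Description |
|---|---|
| $n,\ d,\ K$ | Numbers of samples, features and selected features |
| $L$ | $\log n$ |
| $\lvert v\rvert$ | Euclidean norm of a vector |
| $\lVert Y\rVert_A^2$ | $\mathrm{Tr}(YAY^\top)$ |
| $Y_I$ | $Y$ with the columns outside $I$ set to zero |
| $\mathrm{Div}(u\Vert v)$ | $\sum_i\big(u_i\log(u_i/v_i)-u_i+v_i\big)$ |

## II. Related Works

Reconstruction-based selection was treated by matrix factorization in [3], [4]. The half-quadratic technique [5] used in [1] is a local method. Approximation algorithms for subspace fitting are known for losses of at least linear growth [6], and in bicriteria form when outliers may be discarded [7]. They do not give near-optimal solutions of the correntropy model with exactly $K$ features.

The closest work concerns the mode of a Gaussian kernel density estimate, which is our regression subproblem with a single constant regressor. Lee *et al.* [8] combine random projection, Taylor truncation and polynomial system solving. Their running time is quasi-polynomial at constant accuracy, with an exponent that grows as $\epsilon^{-2}$. Luo *et al.* [9] extend this approach, describe a $d\,2^{O(\log^2n)}$ bound at constant accuracy, and ask for lower bounds for the Gaussian kernel. A single regressor has only one scale, so the interaction between scales studied here does not arise there. We know of no published matching bounds for the model of [1].

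Several ingredients are borrowed. Our last step, a Taylor truncation followed by real algebraic optimization, follows [8]. We also use volume-maximizing bases [10], Maurey's sampling argument (see [11]), random hyperplane tessellations [12], and a leave-one-out argument in the style of [13]. The lower bound packs variables into large alphabets as in [14], and its repeated multiplication of angles resembles bit extraction in neural networks [15].

We use three standard facts.

- **(F1)** [16], [17] For $M\ge2$ rational polynomials of degree at most $\ell$ in $m$ variables, there are $(M\ell)^{O(m)}$ realizable sign vectors. They can be listed, and a point realizing each can be approximated to a prescribed number of bits, in time $(M\ell)^{O(m)}$ times a polynomial in the bit lengths.
- **(F2)** [18] In a set family of VC dimension $h$, a random sample of size $O((h/\eta)\log(1/\eta))$ meets every set of measure at least $\eta$, with probability at least $0.9$.
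- **(F3)** If $Q(E)\ge1/2$ and $\mathrm{Div}(Q\Vert P)\le\kappa$ for probability measures $P,Q$, then $P(E)\ge e^{-2\kappa}/4$. This follows from the data processing inequality.

## III. Feature Selection Based on MCC

### A. The Model

The samples $\mathbf p_1,\dots,\mathbf p_n\in\mathbb R^d$ and the bandwidth $\sigma>0$ are rational. Up to a factor of $1/2$, model (6) of [1] is

$$\mathrm{OPT}=\sup_{W,H}\ \sum_{i=1}^n\exp\Big(-\frac{|\mathbf p_i^\top-\mathbf p_i^\top WH|^2}{2\sigma^2}\Big),\tag{1}$$

where $W\in\{0,1\}^{d\times K}$ selects $K$ distinct features and $H\in\mathbb R^{K\times d}$.

Fix $W$, and put $a_i=W^\top\mathbf p_i$, $b_i=\mathbf p_i/\sigma$ and $T=H^\top/\sigma$. The *regression subproblem* is to maximize $\sum_iu_i(T)$, where

$$e_i(T)=b_i-Ta_i,\qquad u_i(T)=\exp(-|e_i(T)|^2/2).$$

Except in Theorem 2, $K$ and $c>0$ are fixed, $\epsilon=n^{-c}$, and $n$ is large in terms of $K$ and $c$. The symbol $O(\cdot)$ hides absolute constants, while $O_K(\cdot)$ may depend on $K$ and $c$.

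### B. Structure of a Global Maximizer

Let $\beta^2=2\log(20n/\epsilon)$, $B=\lceil2K^2\beta\rceil$ and $\lambda=\epsilon/(2B^2)$. Then $B^2=O_K(L)$. Define

$$F(T)=\sum_iu_i(T)-\frac\lambda2\|T\|_F^2 .$$

**Lemma 1 (Normalization).** *From a regression subproblem one can construct at most $(n+1)^K$ instances, each with at most $n$ samples and $K$ regressors, and with $|a_i|\le1$ and $|b_i|\le B$. For one of them, $F$ has a maximizer $T^*$ with $\|T^*\|_F\le B$, and any $T$ with $F(T)\ge F(T^*)-\epsilon/2$ yields a solution within $0.7\epsilon$ of the original supremum.*

We work with this instance and still write $K$ for its number of regressors. Stars denote values at $T^*$. Put

$$A=\sum_iu_i^*a_ia_i^\top+\lambda I .$$

The eigenvalues of $A$ lie in $[\lambda,n+\lambda]$. We may therefore guess, among $n^{O_K(1)}$ candidates, a rational orthogonal change of the regressors and a diagonal matrix $\Lambda$ with $\Lambda_1\ge\dots\ge\Lambda_K$ and

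$$0.99\,\Lambda\preceq A\preceq1.01\,\Lambda .$$

Matrices carry the inner product $\langle Y,Y'\rangle=\mathrm{Tr}(Y\Lambda Y'^\top)$. The symbols $\mathrm{grad}$ and $\mathrm{Hess}$ refer to this inner product. Let

$$N_R(Y)^2=\|Y\|_\Lambda^2+R^2\|Y\|_F^2,$$

and define a positive semidefinite operator $\mathcal J$ by

$$\langle Y,\mathcal JY\rangle=\sum_iu_i^*(e_i^{*\top}Ya_i)^2 .$$

Then $\mathrm{Hess}\,F(T^*)Y=\mathcal JY-YA\Lambda^{-1}$. Since $T^*$ is a maximizer, $\|\mathcal J\|\le1.01$.

**Lemma 2 (Global Optimality).**

*(a) For every $T$,*
$$\mathrm{Div}(u^*\Vert u(T))+F(T^*)-F(T)=\tfrac12\|T-T^*\|_A^2 .$$

*(b) $\sum_iu_i^*|e_i^*|^2a_i^\top A^{-1}a_i\le5KL$. In particular, $\mathrm{Tr}\,\mathcal J\le5.05KL$.*

*(c) Let $T=T_1+\zeta$, where $T_1$ is real, $\|T_1\|_F\le12B$ and $\|T_1-T^*\|_\Lambda\le R$, and where $\zeta$ may be complex with $\|\zeta\|_F\le L^{-2}$. Then*
$$|\nabla^2F(T)[Y_1,Y_2]|\le L^3N_R(Y_1)N_R(Y_2),$$
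$$|\nabla^3F(T)[Y_0,Y_1,Y_2]|\le L^4\|Y_0\|_FN_R(Y_1)N_R(Y_2).$$

Part (b) is the reason why $d$ does not enter the exponent.

## IV. Solving the Model Globally

### A. Polynomial States

The algorithm maintains a low-dimensional polynomial family that passes close to $T^*$. For a radius $R$, the *active columns* are

$$I(R)=\{k:\Lambda_k\ge R^2/(100B^2)\}.$$

A *state* consists of $R$ and polynomial maps $Z,V_1,\dots,V_m$ from $\mathbb R^m$ to $\mathbb R^{d\times K}$, with $m\le80KL$, whose columns outside $I(R)$ vanish identically. It is *valid* if there is a witness $x^*$ at which the following hold.

- **(V1)** $\|Z-T^*\|_\Lambda\le R$.
- **(V2)** $x_j^*=\langle V_j,T^*\rangle$ for all $j$.
- **(V3)** The Gram matrix of the $V_j$ is entrywise within $L^{-5}$ of the identity, and $\langle V_j,\mathcal JV_j\rangle\ge0.07$ for all $j$.

The witness is used only in the analysis. The support condition and (V1) imply $\|Z(x^*)-T^*\|_F\le11B$.

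Let $\tilde F$ be obtained from $F$ by replacing the exponential with its Taylor polynomial of degree $\lceil L^3\rceil$. For real or complex $T$ with $\|T\|_F\le13B$, the values and gradients of $F$ and $\tilde F$ differ by at most $e^{-L^2}$.

### B. The Iterative Method

Each step needs numerical information about the unknown point $Z(x^*)$. Branching over all its possible values at every step would cost a third factor of $K$ in the exponent. The next lemma merges the branches into one polynomial.

**Lemma 3 (Polynomial Lookup).** *Let $Y$ be a polynomial map of degree at most $\ell\le n$ from $\mathbb R^m$ to a Euclidean space, with $m\le80KL$. Let $\mathcal P$ be a randomized polynomial-time procedure whose outputs have norm at most $L^{10}$. In time $(\ell L)^{O(KL)}$ times a polynomial, one can construct a random polynomial map $\Phi$ of degree $\ell L^{O(1)}$ with the following property.*

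*Fix $x^*$ with $|Y(x^*)|\le L^{10}$. With probability at least $1/2$, there is a point $y$ with $|y-Y(x^*)|\le L^{-10}$ such that $\Phi(x^*)$ is within $L^{-10}$ of the output of $\mathcal P(y)$, run with coins independent of $y$.*

Call $R$ *clear* if no $\Lambda_k$ lies in $(L^{-20}R^2,L^{20}R^2)$, and put $\varrho=\sqrt\epsilon/2$. One type of move crosses the scales near the eigenvalues. The other crosses the gaps between them.

**Lemma 4 (Sampling Move).** *A valid state of radius $R$ can be turned into a valid state of radius $R'=2^{-\lceil\log_2L\rceil}R$ with probability $\exp(-O(KL\log L+\Xi))$, where*
$$\Xi=\sum_{r\in\{R,R/2,\dots,2R'\}}\ \sum_{k\in I(r/2)}r^2/\Lambda_k .$$

**Lemma 5 (Contraction Move).** *Let $R>\varrho$ be clear, and let $\Lambda_+$ be the largest inactive eigenvalue, or $0$ if there is none. A valid state of radius $R$ can be turned into a valid state of radius $\max\{L^6\sqrt{\Lambda_+},\varrho\}$ with probability $\Omega(1/(KL))$.*

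Each move uses Lemma 3 once and multiplies the degree by $L^{O(1)}$.

**Algorithm 1** Global Solver for a Normalized Instance

1. Set $Z=0$, $m=0$ and $R=B\sqrt{\Lambda_1}$.
2. While $R>\varrho$, make a contraction move if $R$ is clear, and a sampling move otherwise.
3. Using (F1) and bisection, maximize $\tilde F(Z(x))$ to within $\epsilon/10$, subject to $\|Z(x)\|_F\le12B$.
4. Return $Z(x)$.

### C. Computational Complexity

**Theorem 1 (High Accuracy).** *There is an absolute constant $C$ with the following property. For every fixed $K$ and $c$, a randomized algorithm finds, with probability at least $2/3$, a solution of (1) of value at least $\mathrm{OPT}-n^{-c}$. For $n\ge n_0(K,c)$, its running time is at most*
$$d^K\,n^{CK^2\log\log n}$$
*times a polynomial in the input length.*

The proof is in Appendix B. There are $O(K)$ moves, so the final family has degree $L^{O(K)}$. It has $O(KL)$ variables, and optimizing over it costs $L^{O(K^2L)}$. The reciprocal of the success probability has the same order.

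### D. Moderate Accuracy

At lower precision, no algebra is needed.

**Algorithm 2** Randomized Half-Quadratic Iteration

1. Set $M=\lceil C_1K\log(nK/\epsilon)/\epsilon\rceil$ for a large absolute constant $C_1$. Set $\tau=1/(nM)$ and $T_0=0$.
2. For $m=0,\dots,M-1$, draw $i_{m+1}$ with probability proportional to $\max\{u_i(T_m),\tau\}$. Let $T_{m+1}$ be the minimum-norm least-squares fit to samples $i_1,\dots,i_{m+1}$.
3. Return $T_M$.

**Theorem 2 (Moderate Accuracy).** *Let $n\ge3$, $K\le n$ and $0<\epsilon\le1/2$. On any regression subproblem, Algorithm 2 attains at least $1-\epsilon$ times the supremum with probability*
$$\exp\big(-O(K\log(n/\epsilon)\log(K\log n/\epsilon))\big).$$

For fixed $K$ and $\epsilon=(\log n)^{-O(1)}$, restarts therefore solve (1) to relative accuracy $\epsilon$ in time $d^Kn^{O(K\log\log n)}$, times a polynomial. The proof is in Appendix C.

## V. A Matching Lower Bound

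We use the randomized ETH in its sparsified form [19]. It states that there are $\delta,c_1>0$ such that no bounded-error randomized algorithm decides 3-SAT with $N$ variables and at most $c_1N$ clauses in time $O(2^{\delta N})$.

**Theorem 3 (Optimality of the Exponent).** *Assume the randomized ETH. There is a constant $c_0>0$ such that, for every fixed $K\ge1$, no randomized algorithm running in time $O(n^{c_0K^2\log\log n})$ finds a solution of (1) of value at least $\mathrm{OPT}-\sqrt n$ with probability $2/3$. This holds even for $\sigma=1$, $d=O(K^2\log n)$, and entries of $O(\log n)$ bits.*

The proof is in Appendix D. Half of the columns of $T$ are confined to tori, with $\Theta(K\log n)$ free angles in total. Each remaining column is forced to display the angles of its predecessor multiplied by a power of $\log n$. Every angle thus reveals $\Theta(\log\log n)$ new bits at each of $\Theta(K)$ levels, and these bits carry the truth assignment.

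## VI. Conclusion

For fixed $K$, polynomial input length and inverse-polynomial accuracy, maximum correntropy feature selection takes time $n^{\Theta(K^2\log\log n)}$, where the lower bound assumes the randomized ETH. The results concern the combinatorial model (1), and not the relaxation with a graph term in [1]. Algorithm 1 establishes a complexity bound and is not proposed for practical use. The optimal exponents at constant relative accuracy, and for growing $K$, are not determined here.

## Appendix A. Structure of the Maximizer

### A. Proof of Lemma 1

Take $T^\#$ within $\epsilon/20$ of the supremum, and call sample $i$ *near* if $|e_i(T^\#)|\le\beta$. The other samples contribute at most $\epsilon/20$.

Among the regressors of near samples, choose a basis $a_{(1)},a_{(2)},\dots$ of their span with maximum volume. By Cramer's rule, each near $a_i$ equals $\sum_k\alpha_{ik}a_{(k)}$ with $|\alpha_{ik}|\le1$. There are at most $(n+1)^K$ possible bases.

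Given a basis, keep the samples that have such a representation and satisfy $|b_i-\sum_k\alpha_{ik}b_{(k)}|\le B$. For the correct basis, all near samples are kept. Use $b_i-\sum_k\alpha_{ik}b_{(k)}$ as the new response, $\alpha_i/K$ as the new regressor, and $K(Ta_{(k)}-b_{(k)})$ as the new $k$th column. Residuals are unchanged, and every new matrix comes from an old one.

In these coordinates $\|T^\#\|_F\le B/2$. Hence $F(T^\#)$ is at least the original supremum minus $\epsilon/10+\epsilon/16$. The ridge term makes $F$ attain its maximum, and

$$\tfrac\lambda2\|T^*\|_F^2\le\epsilon/10+\epsilon/16 .$$

This gives $\|T^*\|_F\le B$. Finally, $1/10+1/16+1/2<0.7$. ∎

### B. Proof of Lemma 2

(a) The quadratic $\frac12\sum_iu_i^*|e_i(T)|^2+\frac\lambda2\|T\|_F^2$ is stationary at $T^*$. Its increase from $T^*$ to $T$ is therefore $\frac12\|T-T^*\|_A^2$. Substituting $\log(u_i^*/u_i(T))=\frac12(|e_i(T)|^2-|e_i^*|^2)$ gives the identity.

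(b) Put $t_i=|e_i^*|^2$ and $h_i=a_i^\top A^{-1}a_i$. Suppose that $t_i\ge4$ and $h_i>0$. The matrix

$$T=T^*+e_i^*a_i^\top A^{-1}/h_i$$

fits sample $i$ exactly, and $\|T-T^*\|_A^2=t_i/h_i$. The $i$th term of the divergence is $1-(1+t_i/2)e^{-t_i/2}\ge1/2$. By (a), $h_i\le t_i$.

Since $\sum_iu_i^*h_i\le K$, the samples with $t_i\le4L$ contribute at most $4KL$. The others contribute at most $\sum t_i^2e^{-t_i/2}\le16L^2/n$.

(c) For positive scalars, $v\le2u+2\,\mathrm{Div}(u\Vert v)$. Also $|e_i(T)|\le L$ and $|u_i(T)|\le2u_i(T_1)$. Together with (a) and $|a_i|\le1$, these give

$$\sum_i|u_i(T)|a_ia_i^\top+\lambda I\preceq5(\Lambda+R^2I).$$

The second and third derivatives of the kernel at $e_i(T)$ have norms at most $|u_i(T)|(L^2+1)$ and $|u_i(T)|(L^3+3L)$. Apply the Cauchy–Schwarz inequality, using $|Y_0a_i|\le\|Y_0\|_F$ for the third derivative. ∎

## Appendix B. Analysis of Algorithm 1

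### A. Proof of Lemma 3

Rescale so that $y^*=Y(x^*)$ has norm at most $1$. The required distance is then $\eta=L^{-20}$. Draw $M=\lceil L^{24}\rceil$ independent pairs $(g_j,t_j)$, with $g_j$ standard Gaussian and $t_j$ uniform on $[-4,4]$. Put

$$f_j(x)=g_j^\top Y(x)-t_j .$$

If $|Y(x)-y^*|\ge\eta/2$, one random pair separates $Y(x)$ from $y^*$ with probability $\Omega(\eta)$. Indeed, with probability at least $1/2$ we have both $|g^\top y^*|\le3$ and $|g^\top(Y(x)-y^*)|\ge\eta/4$.

By (F1), the sets of separating pairs, indexed by $x$, have VC dimension $O(m\log(2m\ell))\le L^3$. By (F2), with probability at least $0.9$, every $x$ with the sign vector of $x^*$ satisfies $|Y(x)-y^*|<\eta/2$. With probability at least $0.9$, we also have

$$1/(10M)\le|f_j(x^*)|\le L\quad\text{for all }j .$$

List the realizable sign vectors $s\in\{\pm1\}^M$ by (F1). There are at most $e^{L^3}$ of them. For each, compute a point $y_s$ within $\eta/2$ of the value of $Y$ at a realizing point, and run $\mathcal P$ on $y_s$.

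Let $\chi(z)$ be $\int_0^{z/L}(1-w^2)^k\,dw$, normalized so that $\chi(L)=1$. For a suitable $k=L^{O(1)}$, it is within $e^{-L^4}$ of $\mathrm{sign}(z)$ on $1/(10M)\le|z|\le L$, and is at most $1$ in absolute value there. Define

$$\Phi(x)=\sum_s\mathcal P(y_s)\prod_{j=1}^M\frac{1+s_j\chi(f_j(x))}2 .$$

At $x^*$, the true sign vector has weight at least $1-Me^{-L^4}$, and every other one has weight at most $e^{-L^4}$. ∎

### B. Proof of Lemma 4

Let $I'=I(R')$. Its eigenvalues are at least $R^2/L^4$, so $N_R(Y)\le2L^2\|Y\|_\Lambda$ for $Y$ supported on $I'$. Write $Z$ for $Z(x^*)$. We have $N_R(Z-T^*)\le LR$, so Lemma 2(c) gives

$$\|(\mathrm{grad}\,F(Z))_{I'}\|_\Lambda\le2L^6R .$$

Apply Lemma 3 to the pair $\big(Z(x),\,(\mathrm{grad}\,\tilde F(Z(x)))_{I'}/R\big)$. Use the Frobenius norm on the first component and the $\Lambda$-norm on the second. The procedure then receives $Z'=Z+\zeta$ and $g$ with

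$$\|\zeta\|_F\le L^{-10},\qquad\|g-(\mathrm{grad}\,F(Z))_{I'}\|_\Lambda\le2L^{-10}R .$$

*The procedure.* Start with $\delta=0$. For $r=R,R/2,\dots,2R'$, put $I=I(r/2)$ and

$$s=C_2\Big(KL+\sum_{k\in I}r^2/\Lambda_k\Big)\Big/r^2,$$

where $C_2$ is a large absolute constant. Draw independent $\nu_i\sim\mathrm{Poisson}(s\,u_i(Z'+\delta))$, and add to $\delta$ the matrix

$$\Big[g-\mathrm{grad}\,F(Z')+\Big(\sum_i\frac{\nu_i}s\,e_i(Z'+\delta)a_i^\top-\lambda(Z'+\delta)\Big)\Lambda^{-1}\Big]_I.\tag{2}$$

Return $\delta/R$, or zero if $\|\delta\|_\Lambda>2R$.

*One round.* Suppose that $\Delta=Z+\delta-T^*$ satisfies $\|\Delta\|_\Lambda\le r$. Since $Z+\delta$ is supported on $I(r)$, also $\|\Delta\|_F\le11B$. Put

$$T'=T^*+\zeta,\qquad u'=u(T'),\qquad A'=\sum_iu_i'a_ia_i^\top+\lambda I .$$

Then $u_i'=(1+o(1))u_i^*$ uniformly in $i$, and $0.98\Lambda\preceq A'\preceq1.02\Lambda$. We first analyze the round under the auxiliary law $Q$ in which $\nu_i\sim\mathrm{Poisson}(su_i')$.

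Since $Z'+\delta=T'+\Delta$, the mean of (2) under $Q$ is $[E-\Delta A'\Lambda^{-1}]_I$, where

$$E=g-\mathrm{grad}\,F(Z')+\mathrm{grad}\,F(T').$$

Because $\mathrm{grad}\,F(T^*)=0$, on $I'$ the matrix $E$ is the error in $g$ plus a second difference of $\mathrm{grad}\,F$ in the directions $\zeta$ and $T^*-Z$. By Lemma 2(c),

$$\|E_{I'}\|_\Lambda\le2L^{-10}R+L^4\cdot L^{-10}\cdot LR\cdot2L^2\le r/100 .$$

Let $h_i=\sum_{k\in I}a_{ik}^2/\Lambda_k$. The variance of (2), in the $\Lambda$-norm, is

$$\frac1s\sum_iu_i'h_i|e_i^*-\zeta a_i-\Delta a_i|^2=\frac1s\,O\Big(KL+r^2\max_ih_i\Big)\le\frac{r^2}{32}.$$

Here we used Lemma 2(b) and $h_i\le\sum_{k\in I}1/\Lambda_k$. With $Q$-probability at least $1/2$, the deviation from the mean is at most $r/4$.

The columns outside $I$ contribute at most $r/20$ to the new error. On the event above, that error is at most

$$(0.05+0.02+0.01+0.25)\,r=0.66\,(r/2).$$

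*Change of measure.* Let $\varphi(z)=e^z-1-z$ and $z_i=\log(u_i(T^*+\Delta)/u_i^*)$. Then

$$\log\big(u_i(T'+\Delta)/u_i'\big)=z_i+\xi_i,\qquad\xi_i=-(\zeta a_i)^\top\Delta a_i .$$

For $|\xi|\le1$, we have $\varphi(z+\xi)=O(\varphi(z)+\xi^2)$, as one checks separately for $|z|\le2$ and $|z|>2$. By Lemma 2(a), the divergence of $Q$ from the actual law is

$$s\sum_iu_i'\varphi(z_i+\xi_i)=s\cdot O\big(\mathrm{Div}(u^*\Vert u(T^*+\Delta))+\|\Delta\|_A^2\big)=O(sr^2).$$

By (F3), the round succeeds with probability $e^{-O(sr^2)}$. Multiplying over the rounds gives the stated probability.

Finally, replace $Z(x)$ by $Z(x)+R\,\Phi(x)$. Its error at $x^*$ is at most $0.66R'+L^{-10}R\le R'$. The $V_j$ and the witness are unchanged. ∎

### C. Proof of Lemma 5

Let $I=I(R)$, and let $\mathcal E$ be the space of matrices supported on $I$. Gradients, Hessians and $\mathcal J$ are restricted to $\mathcal E$ in this proof. Since $R$ is clear, every $Y\in\mathcal E$ satisfies

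$$\|Y\|_F\le L^{-10}\|Y\|_\Lambda/R,\qquad N_R(Y)\le2\|Y\|_\Lambda .$$

Put $T^\circ=T^*_I$ and $r=B\sqrt{\Lambda_+}$. Then $\|T^\circ-T^*\|_\Lambda\le r\le L^{-9}R$. Lemma 2(c), with radius $r$, gives

$$\|\mathrm{grad}\,F(T^\circ)\|_\Lambda\le L^4r.\tag{3}$$

Let $T$ lie in the complexification of $\mathcal E$, with $\|T-T^\circ\|_F\le10L^{-10}$. By Lemma 2(c), the Hessian changes by at most $2(1+B)L^{-6}$ from $T^*$ to $T^\circ$, and by at most $40L^{-6}$ from $T^\circ$ to $T$. Writing $\mathbb 1$ for the identity operator, we obtain

$$\|\mathbb 1+\mathrm{Hess}\,F(T)-\mathcal J\|\le0.02.\tag{4}$$

*New directions.* Choose $m'$ uniformly from $\{0,\dots,\lfloor80KL\rfloor-m\}$. Apply Lemma 3 to $(Z,V_1,\dots,V_m)$, with the Frobenius norm on $Z$ and the $\Lambda$-norm on the $V_j$.

Given approximations $Z',V_1',\dots,V_m'$, let $P$ project onto the orthogonal complement of the $V_j'$ in $\mathcal E$. The procedure returns the top $m'$ orthonormal eigenvectors of $P(\mathbb 1+\mathrm{Hess}\,F(Z'))P$ on the range of $P$.

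Call $m'$ *correct* if it is the number of eigenvalues above $0.1$. By (4), the corresponding eigenvectors satisfy $\langle v,\mathcal Jv\rangle\ge0.08$. Together with the old directions they are almost orthonormal. Lemma 2(b) then bounds their total number by

$$(1+o(1))\,5.05KL/0.07<80KL .$$

So the correct value is available, and it is chosen with probability $\Omega(1/(KL))$.

Append the components of $\Phi$ to the $V_j$, and introduce $m'$ new variables. The $V_j$ depend only on the old variables, so (V2) defines the new coordinates of $x^*$. Condition (V3) holds as well.

Let $\Pi Y=\sum_j\langle V_j,Y\rangle V_j$, evaluated at $x^*$. Then $\mathbb 1-\Pi$ is within $o(1)$ of a projector $P'$ with $\|P'\mathcal JP'\|\le0.12$. Hence

$$\|(\mathbb 1-\Pi)\mathcal J\|\le\sqrt{0.12\cdot1.01}+o(1)<0.36.\tag{5}$$

*Contraction.* Define

$$\Psi(Y)=Y+(\mathbb 1-\Pi)\,\mathrm{grad}\,F(Y)+\sum_j(x_j-\langle V_j,Y\rangle)V_j .$$

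Its derivative is $(\mathbb 1-\Pi)(\mathbb 1+\mathrm{Hess}\,F(Y))$. At $x=x^*$, (4) and (5) show that $\Psi$ is $\frac12$-Lipschitz on the complex $\Lambda$-ball of radius $10R$ about $T^\circ$. By (V2) and (3),

$$\|\Psi(T^\circ)-T^\circ\|_\Lambda\le2L^4r .$$

In particular, $\|\Psi(Z)-Z\|_\Lambda\le2R$.

Iterating $\Psi$ directly would raise the degree too quickly, so we truncate a power series. Let $\tilde\Psi$ use $\tilde F$ in place of $F$, and let $q=\lceil L^2\rceil$. Define $\delta_0(t)=0$ and

$$\delta_{j+1}(t)=\tilde\Psi(Z+\delta_j(t))-\tilde\Psi(Z)+t\,(\tilde\Psi(Z)-Z).$$

The new $Z$ is $Z+\delta_q(t)$, truncated at degree $q$ in $t$ and evaluated at $t=1$.

At $x^*$, induction gives $\|\delta_j(t)\|_\Lambda\le9R$ for all complex $|t|\le2$. The difference between $\tilde\Psi$ and $\Psi$ is $n^{-\omega(1)}$ and does not affect this bound. By Cauchy's estimate, truncation changes the value at $t=1$ by at most $9R\,2^{-q}$.

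At $t=1$, the recursion is the ordinary iteration of $\tilde\Psi$ from $Z$. The new error is therefore at most

$$4L^4r+r+n^{-\omega(1)}\le\max\{L^6\sqrt{\Lambda_+},\varrho\}.$$

It remains to bound the degree. The map $\tilde\Psi$ has degree $\ell_0=O(L^3)$ in $(Y,V,x)$. No $\delta_j$ has a constant term in $t$. By induction, the coefficient of $t^k$ in $\delta_j$ has degree at most $\ell_0jk$ in $(Z,V,x)$. Computing modulo $t^{q+1}$ thus multiplies the degree by only $L^{O(1)}$. ∎

### D. Proof of Theorem 1

The initial state is valid. A sampling move divides $R$ by at least $L$, so each eigenvalue causes at most $21$ of them. A contraction move either ends the loop or leaves a radius that is not clear. Hence there are $O(K)$ moves, and all degrees are $L^{O(K)}$.

Successive radii $r$ in the sampling rounds decrease by a factor of at least $2$, and $k\in I(r/2)$ means $r^2/\Lambda_k\le400B^2$. The quantities $\Xi$ therefore sum to $O(KB^2)=O_K(L)$ over the whole run. All moves succeed with probability

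$$\exp\big(-O(K^2L\log L)-O_K(L)\big)=n^{-O(K^2\log\log n)}.$$

In that event, Lemma 2(a) gives $F(Z(x^*))\ge F(T^*)-0.13\epsilon$. Step 3 then returns a point within $\epsilon/2$ of $F(T^*)$, and Lemma 1 applies.

All polynomials have $O(KL)$ variables and degree $L^{O(K)}$. By (F1), one run costs $L^{O(K^2L)}$ times a polynomial in the input length.

This bound holds in the bit model. Exponentials, eigenvectors and random variates are needed only to $(L+\log d)^{O(1)}$ bits, since every estimate above has slack. Polynomials are manipulated exactly, and their coefficient lengths, like their degrees, grow by a factor $L^{O(1)}$ per move.

Finally, repeat the run $n^{O(K^2\log\log n)}$ times for every $W$, every normalized instance and every guess of $\Lambda$. Evaluate each result to within $\epsilon/10$ and keep the best. ∎

## Appendix C. Proof of Theorem 2

Write $f(T)=\sum_iu_i(T)$. We may assume that some $a_i\ne0$, so $\sup f\ge1$. Choose $T^*$ with $f(T^*)\ge\sup f-\tau$. Let $Q$ be the law under which the indices are drawn independently with probabilities $u_i^*/f(T^*)$. Put

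$$\xi=2\log(1/\tau),\qquad G(T)=\sum_i\max\{u_i(T),\tau\}.$$

Then $\log(G(T)/f(T^*))\le4/M$ for all $T$.

Consider the least-squares fit to $m+1$ draws, with residuals $\hat e_j$ and leverages $h_j$. If $h_j<1$, the leave-one-out residual is $\hat e_j/(1-h_j)$. Its squared norm, clipped at $\xi$, is at most $|\hat e_j|^2+2h_j\xi$. This bound is also true when $h_j=1$.

Since $\sum_jh_j\le K$ and least squares fits at least as well as $T^*$, exchangeability gives

$$\mathbb E_Q\min\{|e_{i_{m+1}}(T_m)|^2,\xi\}\le\mathbb E_Q|e^*_{i_{m+1}}|^2+\frac{2K\xi}{m+1}.$$

Thus the expected divergence $d_m$ of the next $Q$-draw from the algorithm's draw satisfies

$$0\le d_m\le\frac{K\xi}{m+1}+\mathbb E_Q\log\frac{G(T_m)}{f(T^*)}.\tag{6}$$

Summing (6) over $m<M$ bounds the total divergence by $K\xi(1+\log M)+4$.

Now take $m=M$ in (6), and apply Markov's inequality to the nonnegative variable $\log(f(T^*)/G(T_M))+4/M$. With $Q$-probability at least $1/2$,

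$$\log\frac{f(T^*)}{G(T_M)}\le\frac{2K\xi+8}M\le\frac\epsilon2 .$$

On this event, $f(T_M)\ge G(T_M)-1/M\ge(1-\epsilon)\sup f$. The claim follows from (F3). ∎

## Appendix D. Proof of Theorem 3

### A. The Construction

Take a 3-CNF formula with $N$ variables and $M\le c_1N$ clauses. For a large integer $t$, put

$$D=t^{20},\quad\ell=t^{18},\quad\kappa=2^{-t^{19}},\quad Q=2^{\lfloor\log_2t\rfloor},$$
$$K_0=\lceil K/2\rceil,\quad J=K-K_0,\quad S=K_0D,\quad\rho=1/(8S).$$

Choose the least $t$ with $S(J+1)\log_2Q\ge N$. Since $K_0(J+1)\ge K^2/4$, for large $N$ we have

$$K^2D\log D=O(N),\qquad M=O_K(D\log D).\tag{7}$$

Responses lie in $\mathbb C^{S(J+1)}$, viewed as a real Euclidean space. Its complex coordinates, called *planes*, have unit vectors $E_{s,j}$ for $1\le s\le S$ and $0\le j\le J$. For $\theta\in\mathbb R^S$, put

$$w_j(\theta)=\sum_se^{\mathrm i\ell^j\theta_s}E_{s,j}.$$

The vector $\theta$ also acts on responses, and on the columns of $T$, by multiplying coordinate $(s,j)$ by $e^{\mathrm i\ell^j\theta_s}$. Write $T=(x_1,\dots,x_{K_0},y_1,\dots,y_J)$. Below, $I_k$ is the modified Bessel function and $\mathsf k(z)=e^{-|z|^2/2}$.

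*Free columns.* Split the indices $s$ into $K_0$ blocks $\mathcal B_k$ of size $D$. With independent uniform angles $\phi_s$, define

$$\Phi_0(T)=\sum_k\mathbb E\,\mathsf k\Big(x_k-2\sum_{s\in\mathcal B_k}e^{\mathrm i\phi_s}E_{s,0}\Big).$$

The $k$th term equals $\mathsf k(x_k^\perp)\prod_{s\in\mathcal B_k}h(|x_{k,s}|)$. Here $x_{k,s}$ is coordinate $(s,0)$ of $x_k$, $x_k^\perp$ collects the coordinates outside the block, and

$$h(r)=e^{-2-r^2/2}I_0(2r).$$

Let $z_m$ be the positive zeros of the Bessel function of order zero. They satisfy $\sum_mz_m^{-2}=1/4$, and the product formula for $I_0$ gives

$$(\log h)'(r)=r\Big(-1+\sum_m\frac8{4r^2+z_m^2}\Big).$$

The bracket decreases strictly from $1$ to $-1$. So $h$ has a unique, nondegenerate maximum $h_0\in(0,1)$ at some $r_0>0$.

*Driven columns.* Put

$$\alpha=\frac{I_\ell(\rho/4)}{S\,I_0(\rho/4)},\qquad v_0=\frac1{r_0}\sum_kx_k,\qquad v_j=\frac{y_j}{\kappa\alpha}.$$

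The scale factors $1/r_0$ and $1/(\kappa\alpha)$ are rounded to rationals with relative error at most $2^{-D}$. The first term of the Bessel series shows that $\log(1/\alpha)=O_K(t^{18}\log t)$. Hence $\alpha=\kappa^{o(1)}$.

With $s$, the angle $\phi$ and the sign $\varsigma$ all uniform, define, for $1\le j\le J$,

$$\Phi_j(T)=\mathbb E\,\mathsf k\Big(\rho v_{j-1}-\tfrac14e^{\mathrm i\phi}E_{s,j-1}+\varsigma\big(y_j-\kappa e^{\mathrm i\ell\phi}E_{s,j}\big)\Big).$$

The functions $\Phi_0,\dots,\Phi_J$ are all invariant under the action of $\theta$.

*Clauses.* Assign at most $\log_2Q$ Boolean variables to each plane. A digit $a\in\mathbb Z_Q$ encodes their values and corresponds to the angle $2\pi a/Q$. Give each clause three distinct planes $P_1,P_2,P_3$ that contain its variables. Define

$$\Phi_{J+1}(T)=\frac1{MQ^3}\sum_{\text{clauses}}\ \sum_{(a_1,a_2,a_3)}\mathsf k\Big(t^{-2}\sum_{j=0}^Jv_j-t^6\sum_{m=1}^3e^{2\pi\mathrm ia_m/Q}E_{P_m}\Big),$$

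where the inner sum is over the digit triples that satisfy the clause.

Finally, put $\mu_j=h_0^D\kappa^{5j}$ and

$$\mathcal F_0=\Phi_0+\sum_{j=1}^J\mu_j\Phi_j,\qquad\mathcal F=\mathcal F_0+\mu_{J+1}\Phi_{J+1}.$$

Note that $0\le\Phi_j\le1$ for $j\ge1$.

### B. Near-Optimal Points Multiply Angles

**Lemma 6.** *If $\mathcal F_0(T)\ge\sup\mathcal F_0-2\mu_{J+1}$, then there is $\theta$ such that $|v_j-w_j(\theta)|\le\kappa^{3^{-j}}$ for $0\le j\le J$. Moreover, every column of $T$ has norm $O(\sqrt D)$.*

*Proof.* Changing $x_k$ affects only its own term of $\Phi_0$ and $\mu_1\Phi_1$. That term is therefore at least $h_0^D(1-3\kappa^5)$. The nondegenerate maximum of $h$ gives

$$|x_k^\perp|^2+\sum_{s\in\mathcal B_k}(|x_{k,s}|-r_0)^2=O(\kappa^5).$$

Taking $\theta_s=\arg x_{k,s}$ proves the case $j=0$.

Suppose that the claim holds at level $j-1$, with error $\eta=\kappa^{3^{-(j-1)}}$. Changing $y_j$ affects only levels $j$ and $j+1$. So $y_j$ maximizes $\Phi_j$ to within $3\kappa^5$ when the other columns are fixed. Put

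$$p=\rho v_{j-1}-\tfrac14e^{\mathrm i\phi}E_{s,j-1},\qquad c=e^{\mathrm i\ell\phi}E_{s,j},\qquad q=y_j-\kappa c .$$

Then $|p|\le1/2$. Averaging over the sign gives

$$\Phi_j=\mathbb E\big[\mathsf k(p)\,\mathsf k(q)\cosh(p\cdot q)\big],\qquad e^{-|q|^2/2}\le\mathsf k(q)\cosh(p\cdot q)\le e^{-3|q|^2/8}.$$

Comparison with $y_j=0$ shows that $z=y_j/\kappa$ has norm $O(1)$. For bounded $z$,

$$\Phi_j=\mathbb E\,\mathsf k(p)-\frac{\kappa^2}2\,\mathbb E\Big[\mathsf k(p)\big(|z-c|^2-(p\cdot(z-c))^2\big)\Big]+O(\kappa^4).$$

Let $p_0$ be $p$ with $v_{j-1}$ replaced by $w_{j-1}(\theta)$. This replacement changes the last expectation by $O(\eta)$, and $p_0$ is orthogonal to level $j$. Hence $z$ minimizes, to within $O(\kappa^2+\eta)$ on a ball containing the unit ball, the quadratic

$$\mathbb E\big[\mathsf k(p_0)\big(|z-c|^2-(p_0\cdot z)^2\big)\big].$$

This quadratic is strongly convex with an absolute constant. Its minimizer is $\mathbb E[\mathsf k(p_0)c]/\mathbb E\,\mathsf k(p_0)$. Since $\mathsf k(p_0)$ is proportional to $\exp(\frac\rho4\cos(\phi-\ell^{j-1}\theta_s))$, the minimizer equals $\alpha w_j(\theta)$. Therefore

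$$|v_j-w_j(\theta)|=O\big((\kappa+\sqrt\eta)/\alpha\big)+O(\sqrt S\,2^{-D})\le\kappa^{3^{-j}}.\qquad∎$$

### C. Reading the Assignment

At the ideal point $v_j=w_j(\theta)$, a kernel in $\Phi_{J+1}$ equals

$$\Omega_0\exp\Big(-t^4\sum_{m=1}^3\big(1-\cos(\psi_m-2\pi a_m/Q)\big)\Big).$$

Here $\psi_m=\ell^j\theta_s$ for $P_m=(s,j)$, and $\Omega_0=e^{-O_K(t^{16})}$ is the same for all terms. Put

$$\gamma=\mu_{J+1}\Omega_0/(MQ^3)=h_0^D\,2^{-o(D)}.$$

The kernel is $1$-Lipschitz, so the errors in Lemma 6 change $\mu_{J+1}\Phi_{J+1}$ by $o(\gamma)$.

Decode a matrix $T$ satisfying Lemma 6 by rounding the argument of coordinate $(s,j)$ of $v_j$ to the nearest digit. Every other digit is at angular distance at least $\pi/(2Q)$ from the ideal angle. It therefore contributes a factor of at most $e^{-t^2/2}$. If the decoded assignment violates a clause, then

$$\mu_{J+1}\Phi_{J+1}(T)\le\gamma(M-1+o(1)).\tag{8}$$

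Now suppose that the formula is satisfiable. For each $s$, choose the angle at level $J$ to equal its satisfying digit. Going down one level at a time, choose a preimage under multiplication by $\ell$ that is within $\pi/\ell$ of the satisfying digit. This defines $\theta$. At this $\theta$, each clause contributes at least $\gamma(1-O(t^4/\ell^2))$, and $Mt^4/\ell^2=o(1)$.

Take a point within $\gamma/100$ of $\sup\mathcal F_0$. By Lemma 6 and invariance, it can be rotated to these angles without changing $\mathcal F_0$. The result $T^\sharp$ satisfies

$$\mathcal F(T^\sharp)\ge\sup\mathcal F_0+\gamma(M-0.02).$$

Any $T$ with $\mathcal F(T)\ge\mathcal F(T^\sharp)-\gamma/2$ satisfies the hypothesis of Lemma 6. It also has $\mu_{J+1}\Phi_{J+1}(T)\ge\gamma(M-0.52)$. By (8), it decodes to a satisfying assignment.

### D. Passing to a Finite Data Set

We have $\mathcal F(T)=\int\mathsf k(b-Ta)\,d\nu(a,b)$ for a positive measure $\nu$. Its mass $|\nu|$ is at most $K+1$, and it uses at most $2K+1$ distinct rational regressors. Draw $n_1=2^{C_3D}$ independent samples from $\nu/|\nu|$, where $C_3\ge3\log_2(1/h_0)$ is an absolute integer. Put $f(T)=\sum_i\mathsf k(b_i-Ta_i)$.

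For each regressor, the empirical kernel mean differs from its expectation by a vector of mean squared norm at most $1/n_1$ in the Gaussian reproducing kernel Hilbert space. This norm dominates the supremum norm, a standard argument also used in [8]. Hence

$$\mathbb E\sup_T\big|f(T)/n_1-\mathcal F(T)/|\nu|\big|\le(2K+1)/\sqrt{n_1}=o(\gamma).$$

Computing the sampling probabilities and responses to $O(D)$ bits adds another $o(\gamma)$, uniformly in $T$.

Form an instance of (1) with $\sigma=1$ from the samples $\mathbf p_i=(n_1a_i,b_i)$. For each $k\le K$, add $2n_1$ copies of $(2\mathbf e_k,0)$, where $\mathbf e_k$ is the $k$th unit vector. Then $n=(2K+1)n_1$ and $d=O(K^2\log n)$.

Suppose that the formula is satisfiable. Select the first $K$ features, reproduce them exactly, and predict the other features by $T^\sharp/n_1$. This has value at least $2Kn_1+f(T^\sharp)-o(1)$.

If some feature $k\le K$ is not selected, the copies of $(2\mathbf e_k,0)$ are reconstructed as zero. The value is then at most

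$$2(K-1)n_1+2e^{-2}n_1+n_1<2Kn_1-n_1/2 .$$

So a solution within $\sqrt n$ of the optimum selects the first $K$ features. Its value is at most $2Kn_1+f(T)$, where $T/n_1$ is its prediction map for the other features.

Since $\sqrt n/n_1=o(\gamma)$, with probability $1-o(1)$ over the sample every such $T$ has $\mathcal F(T)\ge\mathcal F(T^\sharp)-\gamma/2$. It decodes to a satisfying assignment, which can be verified.

The reduction takes time polynomial in $n$. By (7), $K^2\log n\log\log n=O(N)$ with an absolute constant. For sufficiently small $c_0$, depending only on $\delta$, an algorithm as in the theorem would decide 3-SAT in time $O(2^{\delta N})$. ∎
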